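# Causal Inference for Nonlinear Outcome Models without Any Valid Instrumental Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majority and plurality rules tolerate invalid instruments, but they require some candidates to be fully valid. We ask whether a nonlinear outcome model needs any. In the semi-parametric model of Li and Guo, invalidity acts through $M$ linear indices, which we call pathways. We show that if each pathway misses $M+1$ candidates, the causal effect is identified for almost every vector of first-stage coefficients. Every candidate may be invalid, and neither the pathways nor the candidates they miss need be known. We derive the sharp identified set and give a closed-form, asymptotically normal estimator that selects no instruments. In a normal summary-statistics model with $p$ candidates, $t$ of which are missed by each pathway, the critical noise level for consistent estimation is of order $p^{-t/(t-M)}$. With $t\le M$, consistent estimation is impossible even without noise.

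## 1 Introduction

Instrumental variables (IVs) allow a causal effect to be learned despite unmeasured confounding. Given the measured covariates, a valid IV has to

- (A1) move the exposure;
- (A2) reach the outcome only through the exposure;
- (A3) be unrelated to the unmeasured confounders.

In a linear outcome model, failures of (A2) and (A3) add up to one coefficient, so a candidate is simply valid or invalid. Li and Guo (2020) introduced a nonlinear model in which the failures enter through different indices. They identified the causal effect when most candidates are free of all failures, using a separate median for each index.

Must the same candidates be free of every failure? Suppose that three candidates violate only (A2), three violate only (A3), and we do not know which are which. We show that this typically identifies the effect.

### 1.1 Existing works

For linear models, the majority rule was studied by Kang et al. (2016) and Bowden et al. (2016), and the plurality rule by Hartwig et al. (2017) and Guo et al. (2018). Guo (2023) gave inference that is robust to errors in selecting valid IVs. Li and Guo (2020) and Hartford et al. (2021) carried such rules to nonlinear outcomes. With several exposures, Mei et al. (2026) let each IV vote for a hyperplane and showed that one more valid IV than there are exposures generically suffices. For image-valued outcomes, Wang et al. (2026) let validity vary with location but keep a valid IV at every location. All of these results need valid IVs.

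Identification without valid IVs has relied on other structure:

- orthogonality between IV strength and invalidity (Kolesár et al., 2015);
- heteroskedasticity of the exposure (Lewbel, 2012), or of the outcome together with a homogeneous effect (Liu et al., 2023);
- a nonlinear first stage (Guo et al., 2022).

Closest in spirit are Bruneel-Zupanc and Beyhum (2024), who combine an excluded but endogenous variable with an exogenous but included one. They must know which is which, and the two must interact in the first stage. We allow unknown types, heterogeneous effects and a linear, homoskedastic first stage.

Two ideas are borrowed. Unexpected linear dependencies reveal hidden subspaces in robust subspace recovery (Hardt and Moitra, 2013) and dictionary learning (Spielman et al., 2012). Burgess et al. (2018) average scalar IV estimates over subsets, with weights that penalize heterogeneity.

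### 1.2 Results and contributions

First, we replace the majority rule by two conditions, pathway exclusion and joint relevance. Given the second, the first is necessary and sufficient for identification (Theorem 2.1). The pair is implied by the majority rule and reduces to the plurality rule for one pathway. For almost every first stage, it holds once each pathway misses $M+1$ candidates, however many candidates there are.

Second, we propose PathIV, a matrix-weighted average of subset IV estimates. Its error bound requires no lower bound on the individual violations. It gives asymptotically normal estimators of the average partial effect and the conditional average treatment effect (Theorems 4.1 and 4.2).

Third, we determine the precision that this form of identification demands when there are many candidates (Theorem 4.3). The result also shows that $M+1$ cannot be lowered to $M$.

### 1.3 Organization of the paper

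Section 2 treats identification, Section 3 describes the method, and Section 4 states its guarantees. Section 5 works out an example. The proofs are in the appendices.

## 2 Nonlinear outcome models and identifiability conditions

We observe i.i.d. copies of a binary outcome $y_i=y_i^{(d_i)}$, an exposure $d_i$ and a vector $w_i\in\mathbb R^p$, with finite second moments. The coordinates in $\mathcal S=\{1,\dots,p_z\}$ are the candidate IVs, and the rest are covariates. We write $A_J$ for the rows of $A$ indexed by $J$, and $\|\cdot\|$ for the Euclidean or spectral norm.

Following Li and Guo (2020), assume
$$
\begin{aligned}
&d_i=w_i^\top\gamma+v_i,\qquad \mathbb E[w_iv_i]=0,\\
&\mathbb E[y_i^{(d)}\mid w_i,v_i,u_i]=q(d\beta+w_i^\top\kappa,u_i),\qquad u_i\perp\!\!\!\perp w_i\mid(w_i^\top\eta,v_i).
\end{aligned}\tag{1}
$$
The link $q$ is unknown, $\eta\in\mathbb R^{p\times p_\eta}$, and we allow the confounder $u_i$ to be a vector. We assume (A1), that is, $\gamma_j\ne0$ for $j\in\mathcal S$.

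Put $M=p_\eta+1$, $\Pi=(\kappa,\eta)\in\mathbb R^{p\times M}$ and $b=\beta e_1\in\mathbb R^M$. We call the columns of $\Pi$ *pathways*. Candidate $j$ is valid if row $j$ of $\Pi$ vanishes. Integrating out $u_i$ gives, for some function $g$,
$$
\mu(d,w,v):=\mathbb E[y_i^{(d)}\mid w_i=w,v_i=v]=g(db+\Pi^\top w,v).
$$
The function $\mu$ determines Li and Guo's average structural function $\phi^*(d,w)=\mathbb E\mu(d,w,v_i)$. When $v_i$ is independent of $w_i$, the conditional average treatment effect is $\mathrm{CATE}(d,d'|w)=\phi^*(d,w)-\phi^*(d',w)$.

### 2.1 Review of identification under the majority rule

With $G(a,v)=g(a+bv,v)$, the reduced form is
$$
\mathbb E[y_i\mid w_i,v_i]=G(\Theta^\top w_i,v_i),\qquad \Theta=\gamma b^\top+\Pi .
$$
Write $\nabla G$ for the gradient in the first argument. The next condition makes $M$ the true number of indices.

**Condition 2.1 (Nondegeneracy).** The support of $(w_i,v_i)$ is a product $\mathbb R^p\times\mathcal T$, and $g$ is continuously differentiable. The matrix $\Theta$ has rank $M$, and the coordinates of $\nabla G$ are linearly independent functions on $\mathbb R^M\times\mathcal T$.

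The $w$-gradients of the regression function then span the column space of $\Theta$. Hence the data determine $\gamma$ and $M$, and they determine $\Theta$ up to $\Theta\mapsto\Theta T$ with $T$ invertible. Under this change of basis, $b$ becomes $T^\top b$ and $\Pi$ becomes $\Pi T$.

It remains to find $b$. We have $\mu=\mu_b$, where
$$
\mu_x(d,w,v)=G\big(\Theta^\top w+(d-w^\top\gamma-v)x,\ v\big),\qquad x\in\mathbb R^M. \tag{2}
$$
Distinct $x$ give distinct $\mu_x$, because $\partial_d\mu_x=x^\top\nabla G$.

Each candidate has a *ratio point* $r_j=\Theta_{j\cdot}^\top/\gamma_j\in\mathbb R^M$, which equals $b$ exactly when the candidate is valid. If a majority is valid, the coordinatewise median of these points is $b$ in every basis. If different pathways miss different candidates, a change of basis mixes their zero patterns and this argument breaks down.

### 2.2 New identifiability conditions

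Fix $1\le t\le p_z$, and let $\mathcal J_t$ be the family of $t$-element subsets of $\mathcal S$.

**Condition 2.2 (Pathway exclusion).** There are linearly independent $c_1,\dots,c_M\in\mathbb R^M$ such that each $\Pi c_m$ has at least $t$ zeros in $\mathcal S$.

This holds in particular if $\kappa$ and each column of $\eta$ have $t$ zeros in $\mathcal S$. The zero sets are unknown and may be disjoint.

**Condition 2.3 (Joint relevance).** For every $J\in\mathcal J_t$, the distance $\rho_J$ from $\gamma_J$ to the column space of $\Pi_J$ is positive.

Equivalently, there is an $\alpha\in\mathbb R^t$ with
$$
\Pi_J^\top\alpha=0,\qquad\gamma_J^\top\alpha=1. \tag{3}
$$
Thus some joint shift of the candidates in $J$ moves the exposure and no pathway. The shortest solution of (3), denoted $\alpha_J$, has norm $1/\rho_J$. Both conditions are invariant under a change of basis.

**Proposition 2.1.**

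(a) For every $\Pi$ and every $t\ge M+1$, Condition 2.3 holds for all $\gamma$ outside a finite union of hyperplanes.

(b) The majority rule implies Conditions 2.2 and 2.3 with $t=\lfloor p_z/2\rfloor+1$. For $M=1$, they hold for some $t$ if and only if the plurality rule holds, meaning that the valid IVs outnumber every group of invalid IVs with a common ratio.

(c) Suppose each pathway has at most $s$ nonzero entries in $\mathcal S$. If $(M+1)s<p_z$, both conditions hold with $t=p_z-s$. If $(M+1)s\ge p_z>M$, there are two observationally equivalent models that satisfy Condition 2.1 and this bound but have different $\mu$.

By (c), a separate majority for each pathway is not enough in the worst case when $M\ge2$. The tolerable fraction of affected candidates is exactly $1/(M+1)$. By (a), the worst case requires a coincidence between $\gamma$ and $\Pi$.

### 2.3 Causal effects identification

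Let $F_J=\{\Theta_J^\top\alpha:\gamma_J^\top\alpha=1\}$, the affine hull of the ratio points in $J$, and let
$$
\mathcal I_t=\bigcap_{J\in\mathcal J_t}F_J,\qquad \mathcal N_t=\operatorname{span}\{c:\Pi c\text{ has at least }t\text{ zeros in }\mathcal S\}.
$$
The set $\mathcal I_t$ is computed from the reduced form alone.

**Theorem 2.1.** Assume (1) and Conditions 2.1 and 2.3.

(a) Under these assumptions the identified set for $\mu$ is exactly $\{\mu_x:x\in\mathcal I_t\}$, and $\mathcal I_t=b+\mathcal N_t^\perp$. Hence $\mu$ is identified if and only if Condition 2.2 holds.

(b) The value of $t$ need not be known. Two observationally equivalent models that satisfy Conditions 2.1–2.3, possibly with different $t$, have the same $\mu$.

Combining the theorem with Proposition 2.1(a) answers the opening question. If $\kappa$ and each column of $\eta$ vanish on $p_\eta+2$ candidates, then $\mathcal I_{p_\eta+2}=\{b\}$ for almost every $\gamma$. For $M=2$, the candidates violating only (A2) lie on one line, those violating only (A3) lie on another, and the lines cross at $b$.

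**Remark 2.1 (Scope).** The gain comes from pathways that act differently on the outcome. If $g$ depends on $\kappa$ and $\eta$ only through $\kappa+\eta$, there is really one pathway, and we recover the plurality rule. Condition 2.3 fails if $t$ candidates influence the exposure only through the pathways, for example if $\gamma_J$ is proportional to $\eta_J$. Such groups can also defeat the plurality rule. The conditions can be partly checked, since they force $\mathcal I_t$ to be a single point.

## 3 Methodology: PathIV

### 3.1 Step 1: estimation of the reduced form

For a binary outcome, the sliced inverse regression matrix used by Li and Guo (2020) is an outer product. It has rank at most one and cannot recover $M\ge2$ indices. We obtain the missing directions from the control variable.

Choose $\psi:\mathbb R\to\mathbb R^K$ with $\psi_1\equiv1$, for instance $\psi(v)=(1,v)^\top$. Suppose $w_i\sim N(0,\Sigma)$ is independent of $v_i$. Stein's identity, used as in Brillinger (1982), gives
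$$
\Gamma:=\Sigma^{-1}\mathbb E[w_iy_i\psi(v_i)^\top]=\Theta D,\qquad D=\mathbb E[\nabla G(\Theta^\top w_i,v_i)\psi(v_i)^\top].
$$
Therefore
$$
\Gamma=\gamma\tau^\top+\Lambda,\qquad \tau=D^\top b,\quad\Lambda=\Pi D. \tag{4}
$$
The first coordinate $\tau_1=\mathbb E[\partial_d\mu(d_i,w_i,v_i)]$ is the average partial effect.

Let $\hat\gamma$ and $\hat v_i$ be the least squares coefficients and residuals of $d_i$ on $w_i$. Put $\hat\Sigma=n^{-1}\sum_iw_iw_i^\top$ and $\hat\Gamma=\hat\Sigma^{-1}n^{-1}\sum_iw_iy_i\psi(\hat v_i)^\top$.

### 3.2 Step 2: estimation of $\tau$

Fix $\delta>0$. For each $J\in\mathcal J_t$, compute an IV estimate, its residual matrix and a weight matrix:
$$
\hat\tau_J=\frac{\hat\Gamma_J^\top\hat\gamma_J}{\|\hat\gamma_J\|^2},\qquad \hat R_J=\hat\Gamma_J-\hat\gamma_J\hat\tau_J^\top,\qquad \hat W_J=(\hat R_J^\top\hat R_J+\delta^2I)^{-1}.
$$
The estimator is
$$
\hat\tau=\Big(\sum_J\hat W_J\Big)^{-1}\sum_J\hat W_J\hat\tau_J. \tag{5}
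$$
Every $\hat\tau_J$ may be inconsistent, but it receives a large weight only in directions in which the candidates in $J$ agree. The estimator minimizes $\sum_JL_J(x)$, where
$$
L_J(x)=\|\hat\gamma_J\|^{-2}+(x-\hat\tau_J)^\top\hat W_J(x-\hat\tau_J).
$$

### 3.3 Step 3: inference for the causal estimands

Let $\hat M$ count the singular values of $\hat\Gamma$ above $\delta$, and let $\hat Q$ hold the corresponding right singular vectors. Put $\hat\Theta=\hat\Gamma\hat Q$, $\hat b=\hat Q^\top\hat\tau$ and $\hat\Pi=\hat\Theta-\hat\gamma\hat b^\top$. Let $\hat f$ be the density of $N(0,\hat\Theta^\top\hat\Sigma\hat\Theta)$.

Take a radially symmetric $C^2$ probability density $\mathcal K$ supported in the unit ball of $\mathbb R^{\hat M}$, and set $\mathcal K_h(x)=h^{-\hat M}\mathcal K(x/h)$. We estimate the partial mean $\phi^*$ (Newey, 1994) by
$$
\hat\phi(d,w)=\frac1n\sum_{i=1}^n\hat A_i,\qquad \hat A_i=\frac{y_i\,\mathcal K_h\big((d_i-d)\hat b+\hat\Pi^\top(w_i-w)\big)}{\hat f(\hat\Theta^\top w_i)},
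$$
with squared standard error $\widehat{\mathrm{se}}^2(d,w)=n^{-2}\sum_i\hat A_i^2$. The CATE is estimated by $\hat\phi(d,w)-\hat\phi(d',w)$.

## 4 Theoretical justifications

### 4.1 Estimation accuracy of $\tau$

In Sections 4.1 and 4.2, the dimensions and $\psi$ are fixed.

**Condition 4.1 (Data distribution).** The vector $w_i\sim N(0,\Sigma)$ is independent of $v_i$. A constant $C_0$ bounds $|v_i|$, $|\beta|$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$, the first two derivatives of $\psi$, and the first two derivatives of $g(\cdot,v)$ for $v\in\mathcal T$. The matrix $D$ has rank $M$.

Since $D$ has full row rank, $\Lambda_J$ and $\Pi_J$ have the same column space. So $\rho_J$ and $\alpha_J$ can be defined from either. Put $\rho=\min_J\rho_J$.

Say that $\Lambda$ has *exclusion constant* $\sigma>0$ if there are unit vectors $c_1,\dots,c_K\in\mathbb R^K$ and sets $J_k\in\mathcal J_t$ such that $\Lambda_{J_k}c_k=0$ and $(c_1,\dots,c_K)$ has smallest singular value at least $\sigma$. Under Condition 2.2 such a $\sigma$ exists: take preimages under $D$ of the vectors in that condition, add a basis of $\ker D$, and normalize.

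The following deterministic lemma uses only (4). It therefore also applies to linear IV models with several outcomes.

**Lemma 4.1.** Let $\Lambda$ have exclusion constant $\sigma$, and put $\Delta=\hat\Gamma-\hat\gamma\tau^\top-\Lambda$. For every $x\in\mathbb R^K$,
$$
\|x-\tau\|^2\le\sigma^{-2}\sum_{k=1}^K(\delta^2+\|\Delta_{J_k}\|^2)L_{J_k}(x). \tag{6}
$$
If $\rho_J>0$ and $\|\hat\gamma_J-\gamma_J\|\le\rho_J/2$, then
$$
L_J(\tau)\le4\rho_J^{-2}(1+\|\Delta_J\|^2/\delta^2). \tag{7}
$$

Let $P_J$ be the orthogonal projector onto $\ker\Lambda_J$. With $H_k=\mathbb E[w_iw_i^\top y_i\psi_k'(v_i)]$, let $\xi_i$ be the $p\times K$ matrix whose $k$th column is
$$
\Sigma^{-1}\big\{w_i\big(y_i\psi_k(v_i)-w_i^\top\Gamma_{\cdot k}-\tau_kv_i\big)-H_k\Sigma^{-1}w_iv_i\big\}.
$$

**Theorem 4.1.** Assume Conditions 2.1–2.3 and 4.1.

(a) If $\delta\ge n^{-1/2}$, then $\|\hat\tau-\tau\|=O_P(\delta)$ uniformly over all such models with a common $C_0$ and with $\sigma$ and $\rho$ bounded away from zero.

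(b) For a fixed model and $n^{-1/2}\ll\delta\ll n^{-1/4}$,
$$
\sqrt n(\hat\tau-\tau)\xrightarrow{d}N(0,\operatorname{Cov}\zeta_i),\qquad \zeta_i=\Big(\sum_JP_J\Big)^{-1}\sum_JP_J(\xi_i)_J^\top\alpha_J .
$$
The covariance is consistently estimated by substituting the sample version of $\xi_i$ together with
$$
\hat P_J=\delta^2\hat W_J,\qquad\hat\alpha_J=\hat\gamma_J/\|\hat\gamma_J\|^2+\hat R_J\hat W_J(\hat\tau-\hat\tau_J).
$$

Part (a) allows individual violations of order $n^{-1/2}$, which no selection rule can detect reliably. Part (b) is pointwise, and we do not claim efficiency.

### 4.2 Asymptotic normality of the conditional effects

**Theorem 4.2.** In the setting of Theorem 4.1(b), let $h=n^{-\nu}$ with $1/(M+4)<\nu<1/(M+2)$. If $\phi^*(d,w)>0$, then $nh^M\widehat{\mathrm{se}}^2(d,w)$ converges in probability to a positive constant, and
$$
\frac{\hat\phi(d,w)-\phi^*(d,w)}{\widehat{\mathrm{se}}(d,w)}\xrightarrow{d}N(0,1).
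$$
If also $\beta(d-d')\ne0$, the same holds for the CATE estimator, with squared standard error $\widehat{\mathrm{se}}^2(d,w)+\widehat{\mathrm{se}}^2(d',w)$.

For $M=2$ the standard error has order $(nh^2)^{-1/2}$. This is the order stated by Li and Guo (2020) when most IVs are valid.

### 4.3 A sharp threshold with many candidates

Among many ratio points, some lie close to a common hyperplane by accident. To measure the resulting cost, take $K=M$ fixed, let $p=p_z\to\infty$, and observe
$$
(\hat\gamma,\hat\Gamma)=(\gamma,\ \gamma\tau^\top+\Lambda)+\epsilon Z .
$$
The matrix $Z$ has independent standard normal entries and is independent of the parameters. The noise level $\epsilon=\epsilon_p\in[0,1]$ is known.

Let $\mathscr Q_t$ be the class of laws of $(\tau,\Lambda,\gamma)$ under which:

- $\|\tau\|\le1$, and $\Lambda$ has exclusion constant $1/2$ with sets of size $t$;
- given $(\tau,\Lambda)$, the $\gamma_j$ are independent and normal, with variances at least $1/2$.

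The second requirement is a quantitative form of "almost every $\gamma$". The conditional means are arbitrary, so strength and invalidity may be strongly correlated. For $\epsilon>0$, let $\tilde\tau$ minimize the convex function $\max_JL_J$ with $\delta=\epsilon\sqrt t$.

**Theorem 4.3.**

(a) If $t>M$ is fixed, $\epsilon>0$ and $\epsilon p^{t/(t-M)}\to0$, then $\|\tilde\tau-\tau\|=O_P(\epsilon p^{t/(t-M)})$ uniformly over $\mathscr Q_t$.

(b) Suppose either that $t>M$ is fixed and $\epsilon p^{t/(t-M)}\to\infty$, or that $t\le M$ and $\epsilon$ is arbitrary, possibly zero. Then, with the infimum taken over all estimators,
$$
\liminf_{p\to\infty}\ \inf_{\check\tau}\ \sup_{\mathscr Q_t}\ \mathbb P(|\check\tau_1-\tau_1|\ge0.1)\ge\tfrac12 .
$$

(c) If $t\ge c_0p$ for a constant $c_0>0$ and $0<\epsilon\to0$, then $\|\tilde\tau-\tau\|=O_P(\epsilon)$ uniformly over $\mathscr Q_t$.

So $M+1$ zeros per pathway is the exact minimum, and working at the minimum requires $\epsilon$ of order $p^{-(M+1)}$ or smaller. The dependence on $p$ disappears when each pathway misses a fixed fraction of the candidates, however small. Part (c) is a statistical statement only, since $\mathcal J_t$ may then be exponentially large.

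## 5 An example

Let $w_i\sim N(0,I_6)$, $v_i\sim\mathrm{Unif}[-\frac12,\frac12]$ and $\varepsilon_i\sim N(0,1)$ be independent. Set
$$
\gamma=(1,\dots,1)^\top,\quad\beta=-\tfrac14,\quad\kappa=(1,2,3,0,0,0)^\top,\quad\eta=(0,0,0,1,2,3)^\top,
$$
$$
y_i^{(d)}=\mathbf 1\{d\beta+w_i^\top\kappa+u_i>0\},\qquad u_i=v_i+(1+v_i)w_i^\top\eta+\varepsilon_i .
$$
Then $g(a,v)=\Phi(a_1+v+(1+v)a_2)$, so $\nabla G=\varphi\cdot(1,1+v)^\top$, where $\varphi>0$ is the normal density at the probit argument. For $\psi=(1,v)^\top$, the matrix $D$ is an invertible matrix times the positive definite matrix $\mathbb E[\varphi\,\psi\psi^\top]$. Conditions 2.1 and 4.1 therefore hold with $M=2$.

Condition 2.2 holds with $t=3$. Any three candidates include two of the same type. On those two rows, $\Pi$ has a single nonzero column, which is not proportional to $(1,1)^\top$. Hence Condition 2.3 holds.

The average partial effect is $\tau_1=-D_{11}/4<0$. Since $D_{21}\ge D_{11}/2$, the Wald ratio of candidate $j$ satisfies
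$$
\Gamma_{j1}/\gamma_j=(\kappa_j-\tfrac14)D_{11}+\eta_jD_{21}\ge D_{11}/4>0 .
$$
Every candidate gives the wrong sign, and so does any median, mode or convex combination of these ratios. The ratio points, however, are $(\frac34,0),(\frac74,0),(\frac{11}4,0)$ and $(-\frac14,1),(-\frac14,2),(-\frac14,3)$. Their two lines meet at $b=(-\frac14,0)$, and (5) estimates $\tau_1$ at rate $n^{-1/2}$.

## Appendix A. Proofs of Theorem 2.1 and Proposition 2.1

**Proof of Theorem 2.1.** (a) By definition, $x\in F_J$ if and only if (3) is solvable with $\Theta-\gamma x^\top$ in place of $\Pi$. So that matrix satisfies Condition 2.3 if and only if $x\in\mathcal I_t$.

Take an observationally equivalent model satisfying Condition 2.1, and mark its objects with primes. Then $\Theta'=\Theta T$ and $G'(T^\top a,v)=G(a,v)$ for an invertible $T$. With $x=T^{-\top}b'$, we get $\mu'=\mu_x$ and $\Pi'=(\Theta-\gamma x^\top)T$. If this model satisfies Condition 2.3, then $x\in\mathcal I_t$.

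Conversely, take any $x\in\mathbb R^M$ and an invertible $T$ with $T^\top x=\beta'e_1$ for some $\beta'$. Define
$$
(\kappa',\eta')=(\Theta-\gamma x^\top)T,\qquad g'(a,v)=G(T^{-\top}a-xv,v),\qquad u_i'=(w_i^\top\eta',v_i).
$$
Let $q'$ be $g'$ with all arguments except the first grouped together. Let $y_i'^{(d)}$ indicate that an independent uniform variable on $[0,1]$ is at most $\mu_x(d,w_i,v_i)$. This model satisfies (1) and Condition 2.1 and has $\mu'=\mu_x$. By (2) it has the same observed law. It satisfies Condition 2.3 when $x\in\mathcal I_t$.

Finally, $F_J=b+\{\Pi_J^\top\alpha:\gamma_J^\top\alpha=1\}$. The constraint can be dropped, because adding a multiple of $\alpha_J$ enforces it without changing $\Pi_J^\top\alpha$. Hence $F_J=b+(\ker\Pi_J)^\perp$. The kernels together span $\mathcal N_t$, so $\mathcal I_t=b+\mathcal N_t^\perp$.

(b) Label the models so that $t'\le t$. As above, $\mu'=\mu_x$ with $x\in\mathcal I_{t'}$. For each $c_m$ in Condition 2.2 for the unprimed model, choose $J\in\mathcal J_{t'}$ with $\Pi_Jc_m=0$. Write $x=\Theta_J^\top\alpha$ with $\gamma_J^\top\alpha=1$. Then $c_m^\top x=c_m^\top b$ for every $m$, so $x=b$. ∎

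**Proof of Proposition 2.1.** (a) Since $t>M$, each $J$ admits an $\alpha\ne0$ with $\Pi_J^\top\alpha=0$. Then $\rho_J>0$ unless $\alpha^\top\gamma_J=0$.

(b) Under the majority rule, at least $t$ candidates are valid and fewer than $t$ are invalid. So Condition 2.2 holds, and every $J$ contains a valid $j$, for which $\alpha=e_j/\gamma_j$ solves (3). For $M=1$, Condition 2.2 says that at least $t$ candidates are valid. Condition 2.3 says that no $t$ invalid candidates share a ratio.

(c) Each pathway has at least $t=p_z-s$ zeros. If $(M+1)s<p_z$, at most $Ms<t$ candidates are invalid, so every $J$ contains a valid one.

If $(M+1)s\ge p_z>M$, split $\mathcal S$ into nonempty blocks $S_0,\dots,S_M$ of size at most $s$. Put $\Pi_{jm}=\gamma_j\mathbf 1\{j\in S_m\}$. The ratio points affinely span $\mathbb R^M$, so $\Theta$ has rank $M$. Take any $G$ satisfying Condition 2.1.

Apply the converse construction above with $x=b+e_1$ and $T=(\mathbf 1,e_2,\dots,e_M)$, for which $T^\top x=(\beta+1)e_1$. It gives $\eta'=\eta$, and $\kappa_j'=-\gamma_j\mathbf 1\{j\in S_0\}$ on $\mathcal S$. The new model obeys the same bound, and $\mu_x\ne\mu_b$. ∎

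## Appendix B. Proofs of Lemma 4.1 and Theorem 4.1

**Proof of Lemma 4.1.** We first show that
$$
L_J(x)=\min_{\hat\gamma_J^\top\alpha=1}\big\{\|\alpha\|^2+\delta^{-2}\|x-\hat\Gamma_J^\top\alpha\|^2\big\}. \tag{8}
$$
Write $\alpha=\hat\gamma_J/\|\hat\gamma_J\|^2+a$ with $a\perp\hat\gamma_J$, so that $\hat\Gamma_J^\top\alpha=\hat\tau_J+\hat R_J^\top a$. The resulting ridge problem in $a$ has unconstrained solution $\hat R_J\hat W_J(x-\hat\tau_J)$. This solution is feasible because $\hat\gamma_J^\top\hat R_J=0$. Substituting it gives (8).

For every feasible $\alpha$,
$$
\hat\Gamma_J^\top\alpha=\tau+\Lambda_J^\top\alpha+\Delta_J^\top\alpha. \tag{9}
$$
Taking $J=J_k$ gives
$$
c_k^\top(x-\tau)=c_k^\top(x-\hat\Gamma_J^\top\alpha)+(\Delta_Jc_k)^\top\alpha .
$$
At the minimizer in (8), Cauchy–Schwarz bounds the square of this by $(\delta^2+\|\Delta_J\|^2)L_J(x)$. Summing over $k$ proves (6).

For (7), note that $\hat\gamma_J^\top\alpha_J\ge1/2$. The vector $\alpha=\alpha_J/(\hat\gamma_J^\top\alpha_J)$ is feasible, has norm at most $2/\rho_J$, and satisfies $\Lambda_J^\top\alpha=0$. Insert it in (8) and use (9). ∎

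**Proof of Theorem 4.1.** Taylor's formula gives
$$
\psi_k(\hat v_i)=\psi_k(v_i)-\psi_k'(v_i)w_i^\top(\hat\gamma-\gamma)+O(\|w_i\|^2\|\hat\gamma-\gamma\|^2).
$$
Together with $\hat\gamma-\gamma=\hat\Sigma^{-1}n^{-1}\sum_iw_iv_i$, this yields
$$
\Delta=n^{-1}\sum_i\xi_i+O_P(n^{-1}),\qquad\mathbb E\xi_i=0. \tag{10}
$$
All moments involved are bounded in terms of $C_0$. By Chebyshev's inequality, $\hat\gamma-\gamma$, $\hat\Gamma-\Gamma$ and $\Delta$ are uniformly $O_P(n^{-1/2})$.

(a) For each $k$ we have $L_{J_k}(\hat\tau)\le\sum_JL_J(\hat\tau)\le\sum_JL_J(\tau)$. On the event $\|\hat\gamma-\gamma\|\le\rho/2$, Lemma 4.1 therefore gives
$$
\|\hat\tau-\tau\|\le\frac{2\sqrt{K|\mathcal J_t|}}{\sigma\rho}\Big(\delta+\frac{\|\Delta\|^2}{\delta}\Big).
$$

(b) Let $R_J=(I-\gamma_J\gamma_J^\top/\|\gamma_J\|^2)\Lambda_J$. Then $\hat R_J=R_J+O_P(n^{-1/2})$, and $\ker R_J=\ker\Lambda_J$ by Condition 2.3. By Weyl's inequality for singular values, $\dim\ker\Lambda_J$ eigenvalues of $\hat R_J^\top\hat R_J$ are $O_P(n^{-1})=o_P(\delta^2)$, and the others have positive limits. The spectral projector of the first group converges to $P_J$. Hence $\hat P_J\to P_J$ in probability. The kernels span $\mathbb R^K$, so $\sum_JP_J$ is invertible.

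The shortest solution $\alpha_J$ of (3) lies in the span of $\gamma_J$ and the columns of $\Lambda_J$. Thus $\alpha_J=\gamma_J/\|\gamma_J\|^2+R_Ja_J$ for some $a_J\in\mathbb R^K$. The vector
$$
\bar\alpha_J=\hat\gamma_J/\|\hat\gamma_J\|^2+\hat R_Ja_J
$$
is feasible in (8) and equals $\alpha_J+O_P(n^{-1/2})$. Applying (9) to it gives
$$
\hat\tau_J-\tau=\Delta_J^\top\bar\alpha_J+\Lambda_J^\top(\bar\alpha_J-\alpha_J)-\hat R_J^\top\hat R_Ja_J. \tag{11}
$$
Multiply (11) by $\hat P_J$. The second term becomes $o_P(n^{-1/2})$ because $P_J\Lambda_J^\top=0$. So does the third, because $\|\hat P_J\hat R_J^\top\hat R_J\|\le\delta^2$. Therefore
$$
\hat\tau-\tau=\Big(\sum_JP_J\Big)^{-1}\sum_JP_J\Delta_J^\top\alpha_J+o_P(n^{-1/2}),
$$
and (10) gives the normal limit.

By (11), $\hat\tau-\hat\tau_J=\hat R_J^\top\hat R_Ja_J+O_P(n^{-1/2})$. Also $\hat W_J\hat R_J^\top\hat R_J=I-\delta^2\hat W_J$ and $\|\hat R_J\hat W_J\|\le1/(2\delta)$. Hence
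$$
\hat\alpha_J=\bar\alpha_J+O_P(\delta+n^{-1/2}/\delta)=\alpha_J+o_P(1).
$$
The sample version of $\xi_i$ differs from $\xi_i$ by at most $o_P(1)(1+\|w_i\|^2)$, uniformly in $i$. Consistency of the covariance estimator follows from the law of large numbers. ∎

## Appendix C. Proof of Theorem 4.2

**Choice of basis.** The matrix $\Gamma$ has rank $M$. Let $Q$ be an orthonormal basis of its row space. Then $\mathbb P(\hat M=M)\to1$ and $\hat Q\hat Q^\top=QQ^\top+O_P(n^{-1/2})$. An orthogonal change of the columns of $\hat Q$ leaves $\hat A_i$ unchanged, so we may assume $\hat Q=Q+O_P(n^{-1/2})$.

Change basis by the invertible matrix $T=DQ$, keeping the notation $\Theta,b,\Pi,g$. The estimator $\hat\vartheta$ of $\vartheta=(\Theta,b,\gamma,\Sigma)$ is then root-$n$ consistent.

**Known parameters.** Put $a_0=db+\Pi^\top w$ and $U_i=\Theta^\top w_i+bv_i-a_0$, and let $f$ be the density of $\Theta^\top w_i$. At the true parameters the summand is $A_i=y_i\mathcal K_h(U_i)/f(\Theta^\top w_i)$. Since $v_i$ is bounded, $\Theta^\top w_i$ is bounded whenever $\|U_i\|\le2h$. Independence of $w_i$ and $v_i$ gives
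$$
\mathbb EA_i=\mathbb E\!\int g(a_0+hx,v_i)\mathcal K(x)\,dx=\phi^*(d,w)+O(h^2),
$$
$$
h^M\mathbb EA_i^2\to V:=\mathbb E\Big[\frac{g(a_0,v_i)}{f(a_0-bv_i)}\Big]\int\mathcal K^2>0 .
$$
We have $|A_i|\le Ch^{-M}$, $nh^M\to\infty$ and $nh^{M+4}\to0$. Lindeberg's theorem gives
$$
\sqrt{nh^M}\Big(n^{-1}\sum_iA_i-\phi^*(d,w)\Big)\xrightarrow{d}N(0,V).
$$
Chebyshev's inequality gives $h^Mn^{-1}\sum_iA_i^2\to V$ in probability.

**Linear term of the plug-in error.** Expand $n^{-1}\sum_i\hat A_i$ about $\vartheta$. The derivative of $A_i$ in one coordinate has two parts. The part that differentiates $1/f$ has bounded absolute mean. The other part is
$$
y_ih^{-M-1}\nabla\mathcal K(U_i/h)^\top\dot U_i/f(\Theta^\top w_i),
$$
where $\dot U_i$ is affine in $(w_i,v_i)$. Its second moment is $O(h^{-M-2})=o(n)$. Its mean is
$$
h^{-1}\mathbb E\!\int\nabla\mathcal K(x)^\top m(a_0-bv_i+hx,v_i)\,dx,\qquad m(a,v)=G(a,v)\,\mathbb E[\dot U_i\mid\Theta^\top w_i=a,v_i=v].
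$$
The last conditional expectation is affine by normality, so $m$ is Lipschitz in $a$ on bounded sets. Since $\int\nabla\mathcal K=0$, the mean is $O(1)$. The linear term is therefore $O_P(n^{-1/2})$.

**Remainder.** With probability tending to one, $\max_i\|w_i\|\le\log n$ and $\|\hat\vartheta-\vartheta\|\le n^{-1/2}\log n$. Along the segment from $\vartheta$ to $\hat\vartheta$, the arguments of $\mathcal K_h$ and $f$ then move by $O(n^{-1/2}\log^2n)=o(h)$. Only observations with $\|U_i\|\le2h$ contribute. They form a fraction $O_P(h^M)$ of the sample, and their Hessians are $O(h^{-M-2}\log^2n)$.

The remainder is thus $O_P(n^{-1}h^{-2}\log^2n)$. This is $o_P((nh^M)^{-1/2})$, because $\nu(4-M)\le\nu(M+2)<1$. On the same observations $\hat A_i-A_i=o(h^{-M})$ uniformly, so $nh^M\widehat{\mathrm{se}}^2\to V$ in probability.

If $\beta(d-d')\ne0$, the kernels at $d$ and $d'$ eventually have disjoint supports. The limiting variances add, and the same argument applies to the difference. ∎

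## Appendix D. Proof of Theorem 4.3

**Upper bounds.** Condition on $(\tau,\Lambda)$, which fixes the sets $J_k$, and put $m=t-M$. Project $\gamma_J$ onto an $m$-dimensional subspace orthogonal to the columns of $\Lambda_J$. The projection is normal with density at most $\pi^{-m/2}$. A ball of radius $x\sqrt m$ has volume at most $(2\pi ex^2)^{m/2}$. Hence
$$
\mathbb P(\rho_J\le x\sqrt m)\le(3x)^m. \tag{12}
$$
Also $\|\hat\gamma_J-\gamma_J\|\le\epsilon\|Z_J\|$ and $\|\Delta_J\|\le2\epsilon\|Z_J\|$.

For (a), let $\Xi=\max_J(1+2\|Z_J\|)/\rho_J$. Independence of $Z$ and $\gamma$, (12) and a union bound give $\mathbb P(\Xi>x)\le Cp^tx^{-m}$. So $\Xi=O_P(p^{t/m})$, and $\epsilon\Xi\le1$ with probability tending to one. On that event (7) gives
$$
\max_JL_J(\tilde\tau)\le\max_JL_J(\tau)\le4\Xi^2 .
$$
By (6),
$$
\|\tilde\tau-\tau\|^2\le16\epsilon^2\Xi^2\sum_{k=1}^M(t+4\|Z_{J_k}\|^2)=O_P(\epsilon^2p^{2t/m}).
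$$

For (c), apply (12) with a small constant $x$ to at most $2^p$ sets. With probability tending to one, $\rho\ge c\sqrt p$ and $\|Z\|\le2\sqrt p$. Then (7) gives $\max_JL_J(\tau)\le C/p$, and (6) gives $\|\tilde\tau-\tau\|\le C\epsilon$.

**Two laws for the lower bound.** Number the coordinates of the row $a_j=(\gamma_j,\Gamma_{j\cdot})^\top$ from $0$ to $M$. For each sign, draw $\omega$ uniformly from
$$
\mathcal C_\pm=\{\omega\in\mathbb R^{M+1}:\|\omega\|=1,\ \omega_1\ge0.9,\ \pm\omega_0\le-0.1\}.
$$
Put $\tau=(-\omega_0/\omega_1)e_1$, so that $0.1\le\pm\tau_1\le1/2$. Draw a uniform $t$-subset $J$ of $\{t+1,\dots,p\}$. Given $(\omega,J)$, draw the rows independently:

- for $j\le t$, coordinates $0$ and $1$ are independent standard normal and the rest are zero;
- for $j\in J$, $a_j\sim N(0,I-\omega\omega^\top)$;
- otherwise, $a_j\sim N(0,I)$.

Set $\Lambda=\Gamma-\gamma\tau^\top$. Let $c_1$ be the unit vector along $(\omega_1,\dots,\omega_M)$, and let $c_k=e_k$ for $k\ge2$. Then $\Lambda c_1$ vanishes on $J$, and the other $\Lambda c_k$ vanish on $\{1,\dots,t\}$. The Gram matrix of the $c_k$ has smallest eigenvalue at least $1-\sqrt{0.19}>1/4$.

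Each row is standard normal on a subspace containing $\ell=(1,\tau^\top)^\top$. Its component orthogonal to $\ell$ determines, and is determined by, $\Lambda_{j\cdot}$. So, given $(\omega,J,\Lambda)$, the $\gamma_j$ are independent $N(-\Lambda_{j\cdot}\tau/\|\ell\|^2,\|\ell\|^{-2})$. This conditional law depends only on $(\tau,\Lambda)$, and both laws belong to $\mathscr Q_t$.

Call the resulting data distributions $\mathbb P_\pm$. Let $\mathbb P_0$ be the distribution obtained when $J$ is empty. It suffices to show that the total variation distances from $\mathbb P_\pm$ to $\mathbb P_0$ tend to zero. Any estimator then fails to have the correct sign with probability at least $1/2-o(1)$ under one of the two laws. The first $t$ rows have the same law in all cases and can be ignored.

**The case $t>M$.** Divide the data by $\sqrt{1+\epsilon^2}$. A row in $J$ then has law $N(0,I-\theta\omega\omega^\top)$, where $\theta=1/(1+\epsilon^2)$. Let $f_\omega$ be its density relative to $N(0,I)$, and let $(\omega',J')$ be an independent copy of $(\omega,J)$. A Gaussian integral gives
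$$
Y:=\mathbb E_0[f_\omega f_{\omega'}]=\{1-\theta^2(\omega^\top\omega')^2\}^{-1/2}\le\frac{\sqrt2}{\max(\epsilon,\|\omega-\omega'\|)}.
$$
The inequality uses $\omega^\top\omega'>0$, $1-\theta\ge\epsilon^2/2$ and $1-\omega^\top\omega'=\|\omega-\omega'\|^2/2$.

Since $\mathbb P(\|\omega-\omega'\|\le x)\le Cx^M$ and $t>M$, we get $\mathbb EY^t\le C\epsilon^{M-t}$. Also $\mathbb P(|J\cap J'|=l)\le Cp^{-l}$. By Jensen's inequality,
$$
\chi^2(\mathbb P_\pm,\mathbb P_0)=\mathbb EY^{|J\cap J'|}-1\le C\sum_{l=1}^t\big(p^{-t}\epsilon^{M-t}\big)^{l/t}\to0 .
$$

**The case $t\le M$.** We have $\mathscr Q_M\subseteq\mathscr Q_t$, and adding noise cannot increase total variation. So take $t=M$ and $\epsilon=0$.

Delete coordinate $1$ from the $M$ rows in $J$ to obtain a square matrix $X$. The deleted column is $X\lambda$, where $\lambda=-(\omega_0,\omega_2,\dots,\omega_M)^\top/\omega_1$. The pair $(X,\lambda)$ has a Lebesgue density, and $(X,\lambda)\mapsto(X,X\lambda)$ is a diffeomorphism on $\{\det X\ne0\}$. These $M$ rows therefore have a symmetric joint density $F$ relative to $M$ independent standard normal rows.

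The likelihood ratio $d\mathbb P_\pm/d\mathbb P_0$ is the U-statistic with kernel $F$, which is integrable with mean one. Approximate $F$ in $L^1$ by a bounded symmetric kernel, whose U-statistic has variance tending to zero. It follows that the likelihood ratio tends to one in $L^1(\mathbb P_0)$. ∎
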